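# A short proof of the generalization bound for the additive model with random networks via window resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Wang *et al.* (2018) introduced an additive model with random networks (FNAM) for identifying quantitative trait loci, and bounded its excess risk under $m$-dependent observations. Their proof needs a covering number estimate, a Bernstein inequality for dependent data, a union bound and a tail integral. The short proofs known for related estimators either require independent samples or lose a power of the regularization parameter.

**Results:** We give a short, self-contained proof that uses no covering number and no concentration inequality. Redrawing the window of observations around a training point turns that point into a test point. The normal equation and the Cauchy–Schwarz inequality then control how far the prediction moves. The same proof improves the sample error from $O\big(\sqrt{\log n^{(m)}/n^{(m)}}\big)$ to $O(1/n^{(m)})$, uniformly in the regularization parameter, where $n^{(m)}$ is the effective sample size.

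## 1 Introduction

Imaging genomics relates genetic variants to measurements of the brain. To capture non-linear effects, Wang *et al.* (2018) proposed FNAM, which passes each variant through random hidden nodes and fits the output weights by ridge regression. Since biological samples need not be independent, they analyzed the model under $m$-dependence. Their main theorem bounds the expected excess risk of the clipped predictor by the regularized approximation error, with leading constant one, plus a sample error that depends only logarithmically on the regularization parameter $\gamma$.

That theorem concerns the mean error of one estimator. Its original proof controls the tail of the error over a whole ball of functions, and most of the work goes into this uniform estimate. In this paper, we study the estimator directly. Our contributions are as follows:

- We prove the theorem from two elementary lemmas. One constructs a resampled data set, and the other compares two ridge solutions. No result from learning theory is invoked.
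- We obtain a stronger bound with no additional work. The square root and the logarithm disappear, and the approximation error keeps its leading constant one.

**Notation:** Bold lower case letters denote vectors and samples. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $I$ for the identity matrix. There are $n$ observations, $d$ input variables and $h$ hidden nodes. We assume $n\ge m+1$ and abbreviate $N=n^{(m)}=\lfloor n/(m+1)\rfloor$.

## 2 Related work

Wang *et al.* (2018) place the estimator in a ball whose radius is of order $\gamma^{-1/2}$. They cover this ball using an estimate of Cucker and Smale (2001), and apply the Bernstein inequality of Modha and Masry (1996) at each center.

Algorithmic stability offers another route. For independent samples, the expected generalization gap equals the expected change in loss when one observation is replaced (Bousquet and Elisseeff, 2002; Shalev-Shwartz *et al.*, 2010). Mohri and Rostamizadeh (2010) and Zhang *et al.* (2019) extended stability bounds to dependent data by removing neighboring observations, and Jiang *et al.* (2026) leave out a window for predictive inference. However, the uniform stability constant of ridge regression is polynomial in $1/\gamma$, so uniform stability does not give the theorem considered here.

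The closest earlier argument is the leave-one-out analysis of Mourtada *et al.* (2021, Theorem 1), which builds on Forster and Warmuth (2002). It gives a $1/n$ rate for clipped least squares, and Mourtada *et al.* (2023, Theorem 4) treat clipped ridge regression. We borrow their central idea: leverage scores sum to at most the dimension, and clipping limits the loss where leverage is large. Agarwal and Gonen (2018) also bound stability through ridge leverage scores. These analyses assume independent samples and exchange the test point with a training point, which $m$-dependence does not allow.

We replace that exchange by the conditional resampling of a window. This is one step of a block Gibbs sampler, a device familiar from couplings in Stein's method (e.g. Chen and Röllin, 2010). What we add is its combination with a leverage estimate for the whole window.

## 3 Additive model with random networks

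Let $\mathcal X$ be a compact input space and $\mathcal Z=\mathcal X\times[-k,k]$. Let $\phi$ be a measurable activation with $|\phi|\le\kappa$; for tanh, $\kappa=1$. The hidden weights $V=(v_{ts})$ are drawn independently of the data, and we regard them as fixed. Collect the hidden outputs in one vector,

$$\Phi(\mathbf x)=\big(\phi(v_{ts},x_s)\big)_{t\le h,\ s\le d}\in\mathbb R^{hd}.$$

The hypothesis space is $\mathcal M_h=\{f_{\mathbf a}=\langle\mathbf a,\Phi(\cdot)\rangle:\mathbf a\in\mathbb R^{hd}\}$. Given $\gamma>0$ and a sample $\mathbf z=(z_j)_{j=1}^n$ with $z_j=(\mathbf x_j,y_j)$, the FNAM predictor is $f_{\mathbf z}=f_{\mathbf a_{\mathbf z}}$, where

$$\mathbf a_{\mathbf z}=\operatorname*{argmin}_{\mathbf a}\big\{\mathcal E_{\mathbf z}(f_{\mathbf a})+\gamma\|\mathbf a\|^2\big\},\qquad \mathcal E_{\mathbf z}(f)=\frac1n\sum_{j=1}^n\big(y_j-f(\mathbf x_j)\big)^2. \tag{1}$$

Write $\Phi_j=\Phi(\mathbf x_j)$ and $r_j=y_j-f_{\mathbf z}(\mathbf x_j)$. The gradient in (1) vanishes at $\mathbf a_{\mathbf z}$, which gives the normal equation

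$$n\gamma\,\mathbf a_{\mathbf z}=\sum_{j=1}^n r_j\Phi_j. \tag{2}$$

Put $A=n\gamma I+\sum_j\Phi_j\Phi_j^{\mathrm T}$. The leverage scores $\tau_j=\Phi_j^{\mathrm T}A^{-1}\Phi_j$ satisfy

$$\langle\mathbf b,\Phi_j\rangle^2\le\tau_j\,\mathbf b^{\mathrm T}A\mathbf b\qquad\text{for all }\mathbf b\in\mathbb R^{hd}, \tag{3}$$

$$\sum_{j=1}^n\tau_j\le q:=hd\,\min\{1,\kappa^2/\gamma\}. \tag{4}$$

Here (3) is the Cauchy–Schwarz inequality. For (4), note that $\sum_j\tau_j=\operatorname{tr}(I-n\gamma A^{-1})\le hd$ and that $\tau_j\le\|\Phi_j\|^2/(n\gamma)$.

## 4 Generalization ability analysis

Suppose that every $z_j$ has distribution $\rho$. Let $\mathcal E(f)=\int(y-f(\mathbf x))^2d\rho$ be the expected risk, $f_\rho(\mathbf x)=\int y\,d\rho(y|\mathbf x)$ the regression function, and $\|\cdot\|_\rho$ the norm of $L^2_{\rho_{\mathcal X}}$. Then $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\rho^2$. The clipping of $f$ is $\pi(f)=\max(-k,\min(f,k))$, and the regularized approximation error is

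$$D(\gamma)=\inf_{\mathbf a\in\mathbb R^{hd}}\big\{\|f_{\mathbf a}-f_\rho\|_\rho^2+\gamma\|\mathbf a\|^2\big\}.$$

This equals the infimum over $\mathcal M_h$ in Wang *et al.* (2018), whose penalty is the least value of $\|\mathbf a\|^2$ among coefficients representing the additive components of $f$.

**Definition:** The observations are *$m$-dependent* if $(z_j)_{j\le i}$ and $(z_j)_{j>i+m}$ are independent for every $i$.

Wang *et al.* (2018) write $j\ge i+m$ here and also assume stationarity, so their hypothesis implies ours. Below, $E$ denotes expectation with $V$ fixed.

**Theorem 1:** *Let $\mathbf z$ be $m$-dependent. For every $V$ and every $\gamma>0$,*

$$E\|\pi(f_{\mathbf z})-f_\rho\|_\rho^2\le\frac{64k^2q}{N}+D(\gamma). \tag{5}$$

*Consequently, for any $\varepsilon>0$ and all $0<\gamma\le N^2-\varepsilon$,*

$$E\|\pi(f_{\mathbf z})-f_\rho\|_\rho^2\le c\sqrt{\frac{\log N-\frac12\log\gamma}{N}}+D(\gamma), \tag{6}$$

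*where $c=16k^2\sqrt{hd}\,\max\{1,4\kappa/\sqrt\varepsilon\}$ does not depend on $n$, $m$, $\gamma$, $\rho$ or $V$.*

Inequality (6) is Theorem 1 of Wang *et al.* (2018). Their average over the hidden weights follows by integrating both sides in $V$, on which $\mathcal M_h$ and $D(\gamma)$ depend. The margin $\varepsilon$ is tacit in their statement and cannot be removed: (6) is undefined for $\gamma>N^2$ and false at $\gamma=N^2$ (Section 5.1).

We need two lemmas. The first is the only place where $m$-dependence is used. Let $B_i=\{j\in\{1,\dots,n\}:|j-i|\le m\}$ be the window around $i$.

**Lemma 2:** *For each $i$, there is a random sample $\mathbf z'$ that has the same distribution as $\mathbf z$, agrees with $\mathbf z$ outside $B_i$, and is independent of $z_i$.*

**Proof:** Let $P=(z_j)_{j<i-m}$ and $F=(z_j)_{j>i+m}$. By $m$-dependence, $F$ is independent of $(P,z_i)$, and $P$ is independent of $z_i$. Hence $z_i$ is independent of $(P,F)$.

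Keep $(P,F)$, and use fresh randomness to redraw $(z_j)_{j\in B_i}$ from its conditional distribution given $(P,F)$. The resulting sample $\mathbf z'$ has the distribution of $\mathbf z$. It is built from $(P,F)$ and the fresh randomness alone, so it is independent of $z_i$. □

The second lemma is deterministic. A prime marks a quantity computed from $\mathbf z'$ in place of $\mathbf z$.

**Lemma 3:** *Let $\mathbf z,\mathbf z'\in\mathcal Z^n$ agree outside an index set $B$, and put*

$$\theta=\sum_{j\in B}(\tau_j+\tau_j'),\qquad R=\sum_{j\in B}(r_j^2+r_j'^2).$$

*If $\theta\le\frac12$, then $\big(f_{\mathbf z}(\mathbf x_i)-f_{\mathbf z'}(\mathbf x_i)\big)^2\le4\tau_i\theta R$ for every $i$.*

**Proof:** Set $\mathbf b=\mathbf a_{\mathbf z}-\mathbf a_{\mathbf z'}$, $u_j=\langle\mathbf b,\Phi_j\rangle$, $u_j'=\langle\mathbf b,\Phi_j'\rangle$, and

$$Q=n\gamma\|\mathbf b\|^2+\sum_{j\notin B}u_j^2,\qquad T=\sum_{j\in B}(u_j^2+u_j'^2).$$

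Both $\mathbf b^{\mathrm T}A\mathbf b$ and $\mathbf b^{\mathrm T}A'\mathbf b$ are at most $Q+T$. Thus (3) gives $u_i^2\le\tau_i(Q+T)$ and $T\le\theta(Q+T)$. Since $\theta\le\frac12$, we get $T\le Q$, and so

$$u_i^2\le2\tau_iQ,\qquad T\le2\theta Q.$$

Subtract the two normal equations (2) and take the inner product with $\mathbf b$. This gives $n\gamma\|\mathbf b\|^2=\sum_{j=1}^n(r_ju_j-r_j'u_j')$. For $j\notin B$, the summand is $(r_j-r_j')u_j=-u_j^2$. Hence, by Cauchy–Schwarz,

$$Q=\sum_{j\in B}(r_ju_j-r_j'u_j')\le\sqrt{RT}\le\sqrt{2\theta RQ}.$$

Therefore $Q\le2\theta R$, and $u_i^2\le4\tau_i\theta R$. □

**Proof of Theorem 1:** Let $w=2m+1$. Split each squared residual as

$$r_j^2=\ell_j+g_j,\qquad \ell_j=\big(y_j-\pi(f_{\mathbf z})(\mathbf x_j)\big)^2.$$

Since $|y_j|\le k$, we have $\ell_j\le4k^2$ and $g_j\ge0$.

Fix $i$, take $\mathbf z'$ from Lemma 2, and define $\theta$ and $R$ with $B=B_i$. Put $G=\sum_{j\in B_i}(g_j+g_j')$, so that $R\le8k^2w+G$. We claim that

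$$\big(y_i-\pi(f_{\mathbf z'})(\mathbf x_i)\big)^2-\ell_i\le16k^2w\tau_i+8k^2\theta+\frac{G}{2w}. \tag{7}$$

If $\theta>\frac12$, this holds because the left side is at most $4k^2$. If $\theta\le\frac12$, we use that $s\mapsto(y_i-\pi(s))^2$ is $4k$-Lipschitz. By Lemma 3 and the arithmetic–geometric mean inequality, the left side is at most

$$8k\sqrt{\tau_i\theta R}\le16k^2w\tau_i+\frac{\theta R}{w}\le16k^2w\tau_i+8k^2\theta+\frac{G}{2w}.$$

Now take expectations in (7). Since $\mathbf z'$ is independent of $z_i$ and distributed as $\mathbf z$, the first term has mean $E\,\mathcal E(\pi(f_{\mathbf z}))$. Also $E\tau_j'=E\tau_j$ and $Eg_j'=Eg_j$. Thus

$$E\,\mathcal E(\pi(f_{\mathbf z}))\le E\Big[\ell_i+16k^2w\tau_i+\sum_{j\in B_i}\Big(16k^2\tau_j+\frac{g_j}{w}\Big)\Big].$$

Average over $i$. Each $j$ lies in at most $w$ windows, and $w/n\le2/N$, so (4) yields

$$E\,\mathcal E(\pi(f_{\mathbf z}))\le\frac1nE\sum_{j=1}^n\big(\ell_j+g_j+32k^2w\tau_j\big)\le E\,\mathcal E_{\mathbf z}(f_{\mathbf z})+\frac{64k^2q}{N}.$$

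By (1), $E\,\mathcal E_{\mathbf z}(f_{\mathbf z})\le\mathcal E(f_{\mathbf a})+\gamma\|\mathbf a\|^2$ for every fixed $\mathbf a$. Subtracting $\mathcal E(f_\rho)$ and taking the infimum over $\mathbf a$ proves (5).

It remains to weaken (5) to (6). The left side of (5) is at most $4k^2$, so the sample error may be replaced by

$$\min\{4k^2,\,64k^2q/N\}\le16k^2\sqrt{q/N}.$$

Let $L=\log N-\frac12\log\gamma$. If $L\ge1$, then $q\le hdL$. If $L<1$, then $\gamma>N^2/e^2$, while $L\ge\frac12(1-\gamma/N^2)\ge\varepsilon/(2N^2)$. Hence $q\le hd\,e^2\kappa^2/N^2\le(16\kappa^2/\varepsilon)\,hdL$. In both cases (6) follows. □

## 5 Comparison with the previous analysis

### 5.1 Range of the regularization parameter

The following example shows that the margin $\varepsilon$ in (6) is necessary. Let $h=d=1$, let $\mathcal X$ be a single point with feature value $\varphi\ne0$, and let the $y_j$ be independent and uniform on $\{-k,k\}$. Then $f_\rho=0$, $D(\gamma)=0$, and

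$$E\|\pi(f_{\mathbf z})-f_\rho\|_\rho^2=\frac{k^2}{n}\Big(\frac{\varphi^2}{\varphi^2+\gamma}\Big)^2.$$

As $\gamma\uparrow N^2$, this has a positive limit, whereas the right side of (6) tends to zero for any fixed $c$.

The original proof excludes this endpoint as well. Its threshold $\eta$ must be at least $64k^2/N$, but the upper bound obtained for $\eta$ tends to zero with $L$. Inequality (5) has no such restriction.

### 5.2 Proof comparison

The original proof rests on two imported results, the covering estimate and the dependent Bernstein inequality. It then takes a union bound, integrates a tail and solves an equation for the threshold. Hoeffding's lemma and a maximal inequality can shorten those steps, but the covering, the exponential moment bound and the logarithm remain.

Our proof imports only Cauchy–Schwarz, a trace identity and the existence of conditional distributions, and it takes only first moments. It also gives a faster rate. When $f_\rho\in\mathcal M_h$ and $\gamma\le1/N$, inequality (5) gives excess risk $O(1/N)$, however small $\gamma$ is.

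The argument concerns the expected risk of the estimator, which is what the theorem asserts. It does not reproduce the uniform tail estimate that Wang *et al.* (2018) obtain as an intermediate step.

## 6 Conclusion

We gave an elementary proof of the generalization bound for FNAM under $m$-dependent observations. Resampling a window makes a training point independent of the fit, and leverage scores control the resulting change in its prediction. The proof recovers the theorem of Wang *et al.* (2018) and sharpens its sample error to at most $64k^2hd/n^{(m)}$ for every $\gamma>0$.
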